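\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{Optimal Acceleration of Finite-Sum Minimization with\\ Second-Order Information and Stochastic Curvature Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how much second-order information can accelerate the minimization of an average of $n$ convex functions. If the components have $L$-Lipschitz Hessians and a minimizer lies within distance $R$, then $\widetilde\Theta\big(n+n^{5/7}(LR^3/\epsilon)^{2/7}\big)$ component evaluations are necessary and sufficient for accuracy $\epsilon$. In dimension $d\le n$, we attain this bound with a stochastic quasi-Newton method that uses only gradients and Hessian-vector products of single components. The guarantee is global, and the Lipschitz constant of the gradients enters only through logarithms. The lower bound holds for all randomized algorithms with access to derivatives of every order, once $d$ is roughly the cube of the number of passes over the data. We also prove matching bounds for strongly convex problems and for Lipschitz third derivatives. For quadratic components, the method needs $\Ot(n+d)$ products.
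\end{abstract}

\section{Introduction}

The subject of this paper is the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w):=\tfrac1n\textstyle\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
where each $f_i$ is convex with a $\Lambda$-Lipschitz gradient. We are given a point $w_0$ within distance $R$ of a minimizer $w^*$, and we seek an \emph{$\epsilon$-solution}, that is, a point with $F(w)-F(w^*)\le\epsilon$. The cost of a method is the number of times it evaluates a derivative of one component. When $F$ is strongly convex, $\lambda$ denotes its modulus.

Stochastic quasi-Newton methods take steps
\begin{equation}\label{eq:update}
w\leftarrow w-\alpha M^{-1}g,
\end{equation}
where $g$ is a gradient estimate and $M$ is assembled from curvature pairs $(s,y)$. Byrd et al.~\cite{byrd} computed $y$ as a subsampled Hessian-vector product, and \cite{moritz,gower,zhao} combined such pairs with variance reduction. Liu, Rong, Tak\'a\v{c} and Huang~\cite{liu}, whose paper is our starting point, used Hessian and Fisher products in L-BFGS and observed acceleration in experiments. These analyses bound the eigenvalues of $M$ and then argue as for a gradient method. As noted in~\cite{moritz}, an argument of this kind shows only that curvature does limited harm. Superlinear convergence is known for incremental quasi-Newton methods~\cite{iqn}, but it is local and uses one matrix per component.

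With gradients alone, the optimal cost in high dimension is $\Ot(n+\sqrt{n\Lambda/\lambda})$ \cite{katyusha,lanzhou,ws}. Arjevani and Shamir~\cite{as} asked whether Hessians help. They showed that the answer is no under structural restrictions on how the Hessians are combined. Fast subsampled Newton methods typically rely on explicit factorizations of the component Hessians, or on sample sizes that grow with a condition number \cite{xu,lissa}.

For a single function with an $L$-Lipschitz $p$-th derivative, the optimal cost is of order $(LR^{p+1}/\epsilon)^{2/(3p+1)}$ \cite{ms,shiff,kg,optms,garg}. Running such a method on~\eqref{eq:problem} multiplies this cost by $n$. Variance-reduced cubic Newton methods \cite{zxg,chayti} lower the dependence on $n$, but do not attain the optimal exponent of $\epsilon$ on convex problems. Higher-order lower bounds for nonconvex sums appear in~\cite{ekz}. To our knowledge, the optimal joint dependence on $n$ and $\epsilon$ for convex components was unknown, even with full Hessians.

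\textbf{Our contributions.} We determine this dependence and show that curvature pairs suffice to attain it.
\begin{itemize}[noitemsep]
\item For Lipschitz Hessians we obtain the cost $\Ot\big(n+n^{5/7}(LR^3/\epsilon)^{2/7}\big)$. For Lipschitz third derivatives we obtain $\Ot\big(n+n^{4/5}(LR^4/\epsilon)^{1/5}\big)$, without evaluating third derivatives. Gradients and Hessian-vector products suffice when $d\le n$. With component Hessians, the bounds hold in every dimension (Theorem~\ref{thm:convex}).
\item For strongly convex problems, the condition number $\Lambda/\lambda$ appears only in logarithms (Theorem~\ref{thm:strong}). In particular, a damped Newton or natural gradient direction costs $\Ot(n+d)$ products with the component matrices, which may be arbitrary positive semidefinite matrices (Corollary~\ref{cor:linear}).
\item We prove matching lower bounds for all randomized algorithms, with no span assumption and no restriction on the query points (Theorem~\ref{thm:lower}).
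\end{itemize}
Table~\ref{tab} compares the bounds. Our method stores curvature pairs as L-BFGS does, but it combines them differently. We make no claim about the classical L-BFGS formula.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Information per component & Cost\\
\midrule
SVRG \cite{svrg} & gradients & $n+\Lambda/\lambda$\\
Accelerated variance reduction \cite{katyusha,lanzhou} & gradients & $n+\sqrt{n\Lambda/\lambda}$\\
Accelerated Newton, full batch \cite{ms,shiff} & gradients, Hessians & $n+n(LR/\lambda)^{2/7}$\\
This paper, $d\le n$ & gradients, products & $n+n^{5/7}(LR/\lambda)^{2/7}$\\
This paper, any $d$ & gradients, Hessians & $n+n^{5/7}(LR/\lambda)^{2/7}$\\
Lower bound (Theorem~\ref{thm:lower}) & all derivatives & $n+n^{5/7}(LR/\lambda)^{2/7}$\\
\bottomrule
\end{tabular}
\caption{Strongly convex sums with $L$-Lipschitz Hessians. Logarithmic factors are omitted.}\label{tab}
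\end{table}

\section{The Algorithm}

The method has three layers. The first builds $M$ from curvature pairs. The second uses steps of the form~\eqref{eq:update} to solve a regularized problem on a small ball. The third moves the ball with momentum.

Throughout, $p\in\{2,3\}$, $L$ is the Lipschitz constant of the $p$-th derivatives of the components, and $\zeta\in(0,1)$ is the allowed failure probability. We write $\|v\|_M^2=v^TMv$ and set
\begin{equation}\label{eq:K}
K=\max\Big\{2,\Big\lceil\Big(\frac{2LR^{p+1}}{n\epsilon}\Big)^{\frac2{3p+1}}\Big\rceil\Big\},\qquad
\ell=\Big\lceil\log_2\Big(\frac{16nd}{\zeta}\Big(1+\frac{\Lambda R^2+LR^{p+1}}{\epsilon}\Big)\Big)\Big\rceil .
\end{equation}
Up to powers of $\ell$, the method makes $K$ passes over the data when $d\le n$.

\subsection{Curvature Pairs from Single Components}

Fix an anchor point $a$ and a number $\delta>0$, and define
\[
B_i=\nabla^2f_i(a),\qquad G_i=B_i+\delta I,\qquad \widehat B_i=B_iG_i^{-1}B_i .
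\]
The matrix $\widehat B_i$ nearly retains the eigenvalues of $B_i$ that are well above $\delta$, and it suppresses those well below $\delta$. We look for a matrix $M$ with
\begin{align}
M&\preceq \delta I+\textstyle\sum_{i=1}^n\widehat B_i,\label{eq:M1}\\
G_i&\preceq 12M\qquad\text{for all } i.\label{eq:M2}
\end{align}
The right side of~\eqref{eq:M1} contains the \emph{sum} of the component matrices. Thus $M$ may overestimate the Hessian of $F$ by a factor $n$, a loss that $O(n)$ stochastic steps can absorb. This slack is what makes $M$ cheap to find.

Algorithm~\ref{alg:pairs} visits the components in turn. It uses the power method to look for a direction in which $G_i$ is much larger than $M$. If it finds one, it stores a curvature pair and looks again.

\begin{algorithm}[h]
\caption{$\textsc{Pairs}(a,\delta)$}\label{alg:pairs}
\begin{algorithmic}
\STATE $M=\delta I$
\FOR{$i=1,\dots,n$}
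\STATE $P=\emptyset$
\LOOP
\STATE Draw $s\sim N(0,M^{-1})$ and repeat $s\leftarrow M^{-1}G_is$ a total of $10\ell$ times
\STATE Scale $s$ so that $s^TG_is=1$; \textbf{if} $s^TMs>1/6$ \textbf{then} leave the loop
\STATE $s'=s-\sum_{(s_j,y_j)\in P}\big((y_j+\delta s_j)^Ts\big)s_j$, scaled so that $s'^TG_is'=1$
\STATE $y'=B_is'$; add $(s',y')$ to $P$; $M\leftarrow M+y'y'^T$
\ENDLOOP
\ENDFOR
\STATE \textbf{return} $M$
\end{algorithmic}
\end{algorithm}

Without the normalization, the update reads $M\leftarrow M+yy^T/(y^Ts+\delta\|s\|^2)$. This is a damped form of the positive term of the BFGS update. We omit the negative term because it could erase curvature collected from other components. The contribution of each component is a regularized Nystr\"om approximation; see~\cite{nystrom} for related preconditioners.

\subsection{Stochastic Quasi-Newton Steps on a Ball}

Given a center $c$, a radius $r$ and a weight $\beta>0$, put
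\begin{equation}\label{eq:sub}
Q=\{w:\|w-c\|\le r\},\qquad \phi(w)=F(w)+\tfrac\beta2\|w-c\|^2,\qquad u=\arg\min_{Q}\phi .
\end{equation}
Algorithm~\ref{alg:inner} approximates $u$ by projected SVRG \cite{svrg,xz} in the metric $M$. Here $\Pi^M_Q$ is the projection onto $Q$ in the norm $\|\cdot\|_M$. The metric is rebuilt in every epoch.

\begin{algorithm}[h]
\caption{$\textsc{Ball}(c,\beta,r)$}\label{alg:inner}
\begin{algorithmic}
\STATE $a=c$, \ $\delta=8n\beta$, \ $\alpha=1/144$, \ $T=24n/\alpha$
\FOR{epoch $=1,\dots,10\ell$}
\STATE $M=\textsc{Pairs}(a,\delta)$; compute $\nabla F(a)$; $x_0=a$
\FOR{$t=0,\dots,T-1$}
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$
\STATE $g_t=\nabla f_i(x_t)-\nabla f_i(a)+\nabla F(a)+\beta(x_t-c)$
\STATE $x_{t+1}=\Pi_Q^M(x_t-\alpha M^{-1}g_t)$
\ENDFOR
\STATE $a\leftarrow x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$
\ENDFOR
\STATE \textbf{return} $a$
\end{algorithmic}
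\end{algorithm}

\subsection{Acceleration}

Algorithm~\ref{alg:outer} is an accelerated proximal point method of Monteiro--Svaiter type~\cite{ms}. Acceleration with subproblems on balls is due to Carmon et al.~\cite{ball}. Damping the momentum by a factor $\gamma$, which avoids a line search, comes from~\cite{optms}. We give a short analysis of the version used here.

\begin{algorithm}[h]
\caption{ASQN (accelerated stochastic quasi-Newton)}\label{alg:outer}
\begin{algorithmic}
\STATE $w=z=w_0$, \ $A=1/\Lambda$, \ $\theta=1/K$, \ $r=RK^{-3/2}$
\WHILE{$A<2R^2/\epsilon$ and fewer than $4K\ell$ iterations have been made}
\STATE $A'=A/(1-\theta)$, \ $\beta=K^2/A'$, \ $c=(1-\theta)w+\theta z$
\STATE $\bar w=\textsc{Ball}(c,\beta,r)$, \ $g=\nabla F(\bar w)$
\STATE $\gamma=\min\{1,\beta r/\|g\|\}$, with $\gamma=1$ if $g=0$
\STATE $A^+=(1-\gamma)A+\gamma A'$
\STATE $w\leftarrow\big((1-\gamma)Aw+\gamma A'\bar w\big)/A^+$, \ $z\leftarrow z-\gamma\theta A'g$, \ $A\leftarrow A^+$
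\ENDWHILE
\STATE \textbf{return} $w$
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}

\paragraph{Memory and linear algebra.} After $m$ pairs, $M=\delta I+YY^T$ with $Y\in\R^{d\times m}$. For $m\le d$, storing $M$, updating it, applying $M^{-1}$ and sampling from $N(0,M^{-1})$ each cost $O(d(m+1))$, by the Woodbury formula. The projection is a trust-region subproblem, which reduces to a scalar equation after one thin singular value decomposition of $Y$ per epoch. None of these operations evaluates a component. As is usual for oracle complexity, we assume that they are exact and do not count them.

\paragraph{Full Hessians.} If the matrices $B_i$ are available, we can replace Algorithm~\ref{alg:pairs} by the formula $M=\delta I+\sum_i\widehat B_i$. Then~\eqref{eq:M1} is an equality. Condition~\eqref{eq:M2} holds because $b+\delta\le2\big(\delta+b^2/(b+\delta)\big)$ for all $b\ge0$. We call this variant ASN.

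\section{Convergence Analysis}

All proofs are in Appendix~\ref{app:proofs}. Derivatives are measured in the operator norms induced by the Euclidean norm.

\begin{ass}\label{ass}
Let $p\in\{2,3\}$, $L\ge0$ and $\Lambda,R>0$.
\begin{itemize}[noitemsep]
\item[A.] Each $f_i:\R^d\to\R$ is convex and $p$ times differentiable, with an $L$-Lipschitz $p$-th derivative.
\item[B.] $\nabla^2f_i(w)\preceq\Lambda I$ for all $i$ and $w$.
\item[C.] $F$ has a minimizer $w^*$ with $\|w_0-w^*\|\le R$.
\end{itemize}
\end{ass}

We assume no bound on the variance of the gradients, no similarity between the components and no bound on the ranks of their Hessians.

\subsection{Convex Case}

The analysis rests on the following inequalities for a single function.

\begin{lem}[Second-order cocoercivity]\label{lem:key}
Let $f$ satisfy Assumption~\ref{ass}A. Let $a,v\in\R^d$ and $\delta>0$ satisfy $\delta\ge L\|v\|^{p-1}$. Put $B=\nabla^2f(a)$ and $y=\nabla f(a+v)-\nabla f(a)$. Then
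\begin{align}
\nabla^2f(a+v)&\preceq2B+\delta I,\label{eq:k1}\\
\|y-Bv\|^2&\le4\delta\,v^Ty,\label{eq:k2}\\
v^TB(B+\delta I)^{-1}Bv&\le12\,v^Ty.\label{eq:k3}
\end{align}
\end{lem}

For $p=3$, inequality~\eqref{eq:k1} is essentially due to Nesterov~\cite{nesterov}. Inequality~\eqref{eq:k2} bounds the error made when a gradient difference is replaced by a Hessian-vector product. Taylor's theorem gives only $\|y-Bv\|^2\le\delta^2\|v\|^2$, whereas the right side of~\eqref{eq:k2} vanishes with the curvature of $f$ along the segment. As a result,~\eqref{eq:k3} has no additive error. This is essential, since the sum in~\eqref{eq:M1} would multiply such an error by $n$.

\begin{lem}[Curvature pairs]\label{lem:pairs}
Algorithm~\ref{alg:pairs} always returns a matrix satisfying~\eqref{eq:M1}. The number $m$ of pairs satisfies
\[
m\le\log_2\det\big(I+n\nabla^2F(a)/\delta\big),
\]
and $O((n+m)\ell)$ Hessian-vector products are used. If $\bar m$ is an upper bound on this logarithm, then~\eqref{eq:M2} fails with probability at most $(n+\bar m)\sqrt d\,2^{-10\ell}$.
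\end{lem}

We measure progress on the subproblem~\eqref{eq:sub} by
\[
S(w)=(\nabla\phi(w)-\nabla\phi(u))^T(w-u).
\]
This quantity is used in place of the function gap because it matches the right side of~\eqref{eq:k3}.

\begin{lem}[One epoch]\label{lem:epoch}
Suppose that Assumption~\ref{ass}A holds and that $\delta=8n\beta\ge L(2r)^{p-1}$. Fix $a\in Q$ and a matrix $M$ satisfying \eqref{eq:M1} and~\eqref{eq:M2}. Then the next anchor $a^+$ of Algorithm~\ref{alg:inner} satisfies $\E\,S(a^+)\le S(a)/2$.
\end{lem}

The standard analysis of a full-batch step requires $\beta$ to be of order $Lr^{p-1}$. Lemma~\ref{lem:epoch} allows a weight $n$ times smaller, with $O(n)$ gradients per epoch. The outer loop therefore behaves as if the Lipschitz constant were $L/n$.

\begin{thm}\label{thm:convex}
Suppose that Assumption~\ref{ass} holds. Let $K$ and $\ell$ be as in~\eqref{eq:K}, and let
\[
\bar m=\sup_w\log_2\det\big(I+R^2\nabla^2F(w)/\epsilon\big)\le d\ell .
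\]
Each of ASQN and ASN returns an $\epsilon$-solution with probability at least $1-\zeta$.
\begin{itemize}[noitemsep]
\item[(a)] ASQN stores at most $\bar m$ curvature pairs at a time. It uses $O(nK\ell^2)$ component gradients and $O((n+\bar m)K\ell^3)$ component Hessian-vector products.
\item[(b)] ASN uses $O(nK\ell^2)$ component gradients and Hessians. For ASN, $d$ may be replaced by $1$ in the definition of $\ell$.
\end{itemize}
\end{thm}

Note that $nK$ is of order $n+n^{5/7}(LR^3/\epsilon)^{2/7}$ for $p=2$, and of order $n+n^{4/5}(LR^4/\epsilon)^{1/5}$ for $p=3$. The number $\bar m$ is an effective dimension, which is much smaller than $d$ when the spectrum of the Hessian decays quickly.

\subsection{Strongly Convex Case}

\begin{thm}\label{thm:strong}
Suppose that Assumption~\ref{ass} holds, that $F$ is $\lambda$-strongly convex and that $\epsilon<\lambda R^2/2$. Let $J=\lceil\log_4(\lambda R^2/\epsilon)\rceil$. For $j=0,\dots,J-1$, run ASQN from the previous output, starting at $w_0$, with distance bound $R_j=2^{-j}R$, accuracy $\lambda R_j^2/8$ and failure probability $\zeta/J$. With probability at least $1-\zeta$, the last output is an $\epsilon$-solution. The number of component gradients and products is
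\[
O\bigg((n+\bar m)\,\ell^3\Big[J+\Big(\frac{LR^{p-1}}{n\lambda}\Big)^{\frac2{3p+1}}\Big]\bigg),
\]
where $\bar m=\sup_w\log_2\det(I+8\nabla^2F(w)/\lambda)\le d\ell$ and $\ell=O\big(\log\frac{2ndJ(\Lambda+LR^{p-1})}{\lambda\zeta}\big)$. The same holds for ASN, with $n\ell^2$ in place of $(n+\bar m)\ell^3$.
\end{thm}

Thus a polylogarithmic number of passes suffices whenever $n\ge\max\{d,LR^{p-1}/\lambda\}$. The case $L=0$ deserves a separate statement.

\begin{cor}\label{cor:linear}
Let $0\preceq B_1,\dots,B_n\preceq\Lambda I$ be $d\times d$ matrices, let $\lambda>0$ and $g\in\R^d$, and put $w^*=(\frac1n\sum_iB_i+\lambda I)^{-1}g$. With probability at least $1-\zeta$, one can find $w$ with $\|w-w^*\|\le\epsilon\|w^*\|$ using
\[
(n+d)\operatorname{polylog}(n,d,1+\Lambda/\lambda,1/\epsilon,1/\zeta)
\]
products of the form $B_is$.
\end{cor}

Gauss--Newton and Fisher matrices are positive semidefinite even for nonconvex models. The corollary therefore applies to the damped natural gradient direction, using the Fisher-vector products of~\cite{liu}.

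\begin{remark}
A method that sees only gradients and products cannot avoid the term $d$. Up to logarithms, $d$ products are already necessary for a single quadratic whose condition number is polynomial in $d$~\cite{bhsw}.
\end{remark}

\subsection{Lower Bounds}

We now allow any randomized algorithm. A query is a pair $(i,w)$, chosen adaptively. The answer is the value of $f_i$ at $w$ together with all of its derivatives that exist there. The hard instances are infinitely differentiable.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following statements hold for $p\in\{2,3\}$.
\begin{itemize}[noitemsep]
\item[(a)] Let $\Lambda\ge LR^{p-1}$ and $\epsilon<\Lambda R^2/2$. Let $K$ be as in~\eqref{eq:K}, and let $d\ge CK^3\log(nK)$. Suppose that an algorithm makes at most $N$ queries and returns an $\epsilon$-solution with probability at least $2/3$ on every problem satisfying Assumption~\ref{ass}. Then $N\ge c\,nK$.
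\item[(b)] Let $\Lambda\ge\lambda+LR^{p-1}$ and $\epsilon<\lambda R^2/2$. Define $K$ by~\eqref{eq:K} with $\lambda R^2$ in place of $\epsilon$, and let $d\ge CK^3\log(nK)$. Then $N\ge c\,nK$ even if the algorithm must succeed only when every $f_i$ is $\lambda$-strongly convex.
\end{itemize}
\end{thm}

Hence the dimension-free cost of ASN is optimal up to logarithms. In the range $CK^3\log(nK)\le d\le n$, ASQN is optimal up to logarithms as well. In that range, full Hessians and higher derivatives give at most a polylogarithmic advantage over curvature pairs.

\section{Conclusion}

For sums of convex functions with Lipschitz second or third derivatives, the best possible effect of stochastic sampling is to divide the Lipschitz constant by $n$ in the optimal number of passes. A quasi-Newton method built from Hessian-vector products of single components achieves this when $d\le n$, with only logarithmic dependence on the condition number.

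The results concern oracle complexity. We have not optimized the constants or the logarithms, and we report no experiments. The orders $p\ge4$ remain open, as does the optimal cost in dimensions below $K^3$.

\appendix

\section{Auxiliary Lemmas}

The following facts are standard. The first is Glaeser's inequality~\cite{glaeser}, and the third is a crude form of the analysis in~\cite{kw}.

\begin{lem}\label{lem:aux}
\begin{itemize}[noitemsep]
\item[(a)] If $D:\R^d\to[0,\infty)$ has a $b$-Lipschitz gradient with $b>0$, then $\|\nabla D\|^2\le2bD$ everywhere.
\item[(b)] If $M\succ0$ and $0\preceq H\preceq bM$, then $\|Hv\|^2_{M^{-1}}\le b\,v^THv$ for all $v$.
\item[(c)] Let $H\succ0$ have largest eigenvalue $\mu_1$, let $\xi\sim N(0,I_d)$ and let $x=H^q\xi$. Then $x^THx\ge\frac12\mu_1\|x\|^2$ with probability at least $1-\sqrt d\,2^{-q}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $0\le D(x-\nabla D(x)/b)\le D(x)-\|\nabla D(x)\|^2/(2b)$.

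(b) The matrix $H^{1/2}M^{-1}H^{1/2}$ has the same eigenvalues as $M^{-1/2}HM^{-1/2}$, and these are at most $b$.

(c) In an eigenbasis of $H$, failure means $\sum_j\mu_j^{2q}(\mu_j-\mu_1/2)\xi_j^2<0$. Each negative term has absolute value at most $(\mu_1/2)^{2q+1}\xi_j^2$. Hence $|\xi_1|<2^{-q}(\sum_{j\ge2}\xi_j^2)^{1/2}$. Now use $\Pr(|\xi_1|<t)\le t$ and average over $\xi_2,\dots,\xi_d$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}

For $p=2$, inequality~\eqref{eq:k1} follows from $\nabla^2f(a+v)\preceq B+L\|v\|I$. For $p=3$, Taylor's theorem gives $\nabla^2f(a\pm v)\preceq B\pm\nabla^3f(a)[v]+\frac L2\|v\|^2I$. Adding these two inequalities and using $\nabla^2f(a-v)\succeq0$ proves~\eqref{eq:k1}.

To prove~\eqref{eq:k2}, keep $v$ fixed and translate the segment. Define
\[
D(x)=f(x+v)-f(x)-\nabla f(x)^Tv,\qquad x\in\R^d .
\]
Convexity gives $D\ge0$. The gradient of $D$ is
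\[
\nabla D(x)=\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v=\int_0^1\big(\nabla^2f(x+tv)-\nabla^2f(x)\big)v\,dt .
\]
For $p=2$, this expression is $2L\|v\|$-Lipschitz in $x$. For $p=3$, it equals $\int_0^1(1-t)\nabla^3f(x+tv)[v,v]\,dt$, which is $\frac L2\|v\|^2$-Lipschitz in $x$. In both cases $\nabla D$ is $2\delta$-Lipschitz. Lemma~\ref{lem:aux}(a) at $x=a$ gives $\|y-Bv\|^2\le4\delta D(a)$. By convexity, $f(a+v)-f(a)\le\nabla f(a+v)^Tv$, so $D(a)\le v^Ty$. This proves~\eqref{eq:k2}.

Finally, put $G=B+\delta I$ and $H=\int_0^1\nabla^2f(a+tv)\,dt$, so that $y=Hv$. Applying~\eqref{eq:k1} to $tv$ gives $0\preceq H\preceq2G$. By Lemma~\ref{lem:aux}(b) and~\eqref{eq:k2},
\[
\|Bv\|_{G^{-1}}\le\|y\|_{G^{-1}}+\delta^{-1/2}\|y-Bv\|\le(\sqrt2+2)\sqrt{v^Ty}.
\]
Since $(\sqrt2+2)^2<12$, this proves~\eqref{eq:k3}.\qed

\subsection{Proof of Lemma~\ref{lem:pairs}}

We count the pairs by showing that each one at least doubles $\det M$. Determinant arguments of this kind are familiar from~\cite{aps,cmp}.

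Consider the visit to component $i$. The vectors $s_j$ in $P$ are produced by Gram--Schmidt orthogonalization in the inner product of $G_i$. Therefore
\begin{equation}\label{eq:bessel}
\textstyle\sum_Ps_js_j^T\preceq G_i^{-1}\preceq\delta^{-1}I,\qquad\sum_Py_jy_j^T\preceq B_iG_i^{-1}B_i=\widehat B_i .
\end{equation}
Summing the second inequality over the components shows that~\eqref{eq:M1} holds at all times.

Suppose that a vector $s$ is accepted, so $s^TG_is=1$ and $s^TMs\le1/6$. Put $c_j=s_j^TG_is=y_j^Ts+\delta s_j^Ts$. We have $M\succeq\delta I+\sum_Py_jy_j^T$, so~\eqref{eq:bessel} gives
\[
\textstyle\sum_Pc_j^2\le2\sum_P(y_j^Ts)^2+2\delta\|s\|^2\le2s^TMs\le\frac13 .
\]
The vector $s-\sum_Pc_js_j$ thus has $G_i$-norm $\nu=(1-\sum_Pc_j^2)^{1/2}\ge2/\sqrt6$. In particular, $s'$ is well defined, and $s'^TG_is=\nu$. Since $\delta\|s'\|^2\le1$ and $\delta\|s\|^2\le1/6$,
\[
y'^Ts=\nu-\delta s'^Ts\ge\frac1{\sqrt6},\qquad y'^TM^{-1}y'\ge\frac{(y'^Ts)^2}{s^TMs}\ge1 .
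\]
It follows that $\det(M+y'y'^T)\ge2\det M$. By~\eqref{eq:M1} and $\widehat B_i\preceq B_i$, after $m$ pairs we have
\[
2^m\le\det(M/\delta)\le\det\big(I+n\nabla^2F(a)/\delta\big).
\]

Each run of the power method either adds a pair or ends a visit. There are therefore $n+m$ runs, each using $O(\ell)$ products. In the variable $M^{1/2}s$, a run is the iteration of Lemma~\ref{lem:aux}(c) for $H=M^{-1/2}G_iM^{-1/2}$ and $q=10\ell$. Conditionally on the past, it fails with probability at most $\sqrt d\,2^{-10\ell}$.

Suppose that no run fails. The last run for component $i$ has Rayleigh quotient $s^TG_is/s^TMs<6$, so $G_i\preceq12M$ at that time. Later updates only increase $M$, and~\eqref{eq:M2} follows. A union bound over at most $n+\bar m$ runs completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

Any two points of $Q$ are within distance $2r$, so Lemma~\ref{lem:key} applies to $v=w-a$ for every $w\in Q$.

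\emph{Initial distance.} Apply~\eqref{eq:k3} to each $f_i$ with $v=u-a$. Together with~\eqref{eq:M1} and $\delta=8n\beta$, this gives
\begin{equation}\label{eq:init}
\|a-u\|_M^2\le8n\beta\|a-u\|^2+12n(\nabla F(a)-\nabla F(u))^T(a-u)\le12n\,S(a).
\end{equation}

\emph{Second moment.} Let $\phi_i(w)=f_i(w)+\frac\beta2\|w-c\|^2$ and $\Delta_i(w)=\nabla\phi_i(w)-\nabla\phi_i(u)$. By~\eqref{eq:k1}, $\beta\le\delta$ and~\eqref{eq:M2},
\[
0\preceq\nabla^2\phi_i(w)\preceq2B_i+(\delta+\beta)I\preceq24M\qquad\text{for all }w\in Q .
\]
Apply Lemma~\ref{lem:aux}(b) to the average of $\nabla^2\phi_i$ over the segment from $u$ to $w$. This yields $\|\Delta_i(w)\|_{M^{-1}}^2\le24\Delta_i(w)^T(w-u)$, and hence $\E_i\|\Delta_i(w)\|^2_{M^{-1}}\le24S(w)$. Now
\[
g_t-\nabla\phi(u)=\Delta_i(x_t)-\big(\Delta_i(a)-\E_i\Delta_i(a)\big).
\]
Centering does not increase a second moment, so
\begin{equation}\label{eq:var}
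\E_i\|g_t-\nabla\phi(u)\|_{M^{-1}}^2\le48\big(S(x_t)+S(a)\big).
\end{equation}

\emph{Contraction.} The optimality of $u$ means that $u=\Pi_Q^M(u-\alpha M^{-1}\nabla\phi(u))$. The projection is nonexpansive in $\|\cdot\|_M$, and $\E_ig_t=\nabla\phi(x_t)$. Using~\eqref{eq:var} and $48\alpha=1/3$, we obtain
\[
\E_i\|x_{t+1}-u\|_M^2\le\|x_t-u\|_M^2-2\alpha S(x_t)+\tfrac\alpha3\big(S(x_t)+S(a)\big).
\]
Sum over $t=0,\dots,T-1$ and use~\eqref{eq:init}:
\[
\tfrac53\alpha T\,\E S(a^+)\le\big(12n+\tfrac13\alpha T\big)S(a).
\]
Since $\alpha T=24n$, this reads $40n\,\E S(a^+)\le20n\,S(a)$.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}

\emph{Step 1: parameters and cost.} In every iteration of Algorithm~\ref{alg:outer}, $A'\le2A<4R^2/\epsilon$. Hence
\[
\beta\ge\frac{K^2\epsilon}{4R^2}\ge\frac\epsilon{R^2}.
\]
By~\eqref{eq:K}, $n\epsilon K^{(3p+1)/2}\ge2LR^{p+1}$, and therefore
\[
\delta=8n\beta\ge\frac{2n\epsilon K^2}{R^2}\ge4LR^{p-1}K^{-3(p-1)/2}=4Lr^{p-1}\ge L(2r)^{p-1}.
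\]
So the hypothesis on $\delta$ in Lemma~\ref{lem:epoch} always holds. Also $n/\delta\le R^2/\epsilon$, so Lemma~\ref{lem:pairs} gives $m\le\bar m$ in every epoch. There are at most $40K\ell^2$ epochs. Each uses $O(n)$ gradients, and either $O((n+\bar m)\ell)$ products or $n$ Hessians. This proves the cost bounds.

\emph{Step 2: the subproblems are solved accurately.} Let $\tau=1/(4\ell)$. We show that, with probability at least $1-\zeta$, every call of Algorithm~\ref{alg:inner} satisfies
\begin{equation}\label{eq:acc}
(1+\Lambda/\beta)\|\bar w-u\|\le\tau r .
\end{equation}
Put $X=2^\ell$. From~\eqref{eq:K} we have $X\ge16nd/\zeta$, $4\le\ell\le X/4$, $K\le X/8$ and $1+\Lambda/\beta\le X$. There are at most $X^2/8$ calls and at most $X^3$ epochs. For ASQN we also have $n+\bar m\le X^2$. By Lemma~\ref{lem:pairs}, the probability that~\eqref{eq:M2} ever fails is at most $X^5\sqrt d\,X^{-10}\le X^{-4}$. For ASN it never fails, so the factor $d$ in $\ell$ is not needed.

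Condition on the input of one call, and let $\mathcal E$ be the event that~\eqref{eq:M2} holds in all its epochs. Applying Lemma~\ref{lem:epoch} epoch by epoch gives
\[
\beta\,\E\big[\|\bar w-u\|^2\mathbf 1_{\mathcal E}\big]\le\E\big[S(\bar w)\mathbf 1_{\mathcal E}\big]\le X^{-10}S(c)\le X^{-10}(\Lambda+\beta)r^2 .
\]
By Markov's inequality, the probability that $\mathcal E$ holds and~\eqref{eq:acc} fails is at most $\tau^{-2}(1+\Lambda/\beta)^3X^{-10}\le X^{-5}$. The total failure probability is at most $X^{-4}+X^{-3}\le\zeta$. From now on, assume~\eqref{eq:acc} for all calls.

\emph{Step 3: one outer iteration.} Write $F^*=F(w^*)$ and
\[
\Phi=A\,(F(w)-F^*)+\tfrac12\|z-w^*\|^2\ge0 .
\]
Initially $\Phi\le R^2$, by Assumption~\ref{ass}B and C. Denote the updated quantities by a superscript $+$. Note that $A'=A+\theta A'$ and $A'c=Aw+\theta A'z$. Convexity gives
\begin{align*}
A^+(F(w^+)-F^*)-A(F(w)-F^*)&\le\gamma\big[A(F(\bar w)-F(w))+\theta A'(F(\bar w)-F^*)\big]\\
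&\le\gamma A'g^T(\bar w-c)+\gamma\theta A'g^T(z-w^*).
\end{align*}
The change in $\frac12\|z-w^*\|^2$ is $-\gamma\theta A'g^T(z-w^*)+\frac12\gamma^2\theta^2A'^2\|g\|^2$. Put $h=\gamma g/\beta$ and $e=c-\bar w$. Since $\beta A'=K^2$ and $\theta=1/K$, adding the two changes gives
\begin{equation}\label{eq:pot}
\Phi^+-\Phi\le K^2\big(-h^Te+\tfrac12\|h\|^2\big)=\tfrac{K^2}2\big(\|h-e\|^2-\|e\|^2\big).
\end{equation}

The vector $h$ is the Euclidean projection of $\nabla F(\bar w)/\beta$ onto the ball of radius $r$ about the origin. The optimality conditions for~\eqref{eq:sub} give $\nabla F(u)=\beta'(c-u)$, where $\beta'\ge\beta$, and $\beta'=\beta$ unless $\|c-u\|=r$. So the projection of $\nabla F(u)/\beta$ onto the same ball is $c-u$. Nonexpansiveness and~\eqref{eq:acc} imply
\[
\|h-e\|\le\|\nabla F(\bar w)-\nabla F(u)\|/\beta+\|\bar w-u\|\le\tau r .
\]
If $\gamma<1$, then $\|h\|=r$, so $\|e\|\ge(1-\tau)r$. Since $K^2r^2=R^2/K$ and $\tau\le1/4$, inequality~\eqref{eq:pot} gives
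\[
\Phi^+-\Phi\le\frac{\tau^2R^2}{2K}\quad\text{if }\gamma=1,\qquad\qquad
\Phi^+-\Phi\le-\frac{R^2}{4K}\quad\text{if }\gamma<1 .
\]

\emph{Step 4: termination.} The weight $A$ never decreases, and an iteration with $\gamma=1$ multiplies it by at least $e^{1/K}$. It starts at $1/\Lambda$, and the loop ends once it reaches $2R^2/\epsilon$. Since $\ln(2\Lambda R^2/\epsilon)\le\ell-3$, there are at most $K\ell$ iterations with $\gamma=1$. Together they increase $\Phi$ by at most $\ell\tau^2R^2/2\le R^2$.

Consequently $\Phi\le2R^2$ throughout, and at most $8K$ iterations have $\gamma<1$. As $K\ell+8K<4K\ell$, the loop ends with $A\ge2R^2/\epsilon$. Then $F(w)-F^*\le\Phi/A\le\epsilon$.\qed

\subsection{Proofs of Theorem~\ref{thm:strong} and Corollary~\ref{cor:linear}}

Suppose that run $j$ starts within distance $R_j$ of $w^*$ and succeeds. By strong convexity, its output satisfies $\|w-w^*\|^2\le\frac2\lambda\cdot\frac{\lambda R_j^2}8=R_{j+1}^2$. By induction and a union bound, all runs succeed with probability at least $1-\zeta$. The last accuracy is $\lambda R^24^{-J}/2\le\epsilon$.

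In run $j$, the squared distance bound divided by the accuracy is $8/\lambda$. This gives the stated $\bar m$ and $\ell$. The parameter $K$ of run $j$ is at most $2+\big(16LR_j^{p-1}/(n\lambda)\big)^{2/(3p+1)}$, and the second term decreases geometrically in $j$. Summing the costs in Theorem~\ref{thm:convex} proves Theorem~\ref{thm:strong}.

For the corollary, we may assume $g\ne0$ and $\epsilon<1$. Take $f_i(w)=\frac12w^T(B_i+\lambda I)w-g^Tw$, with $L=0$, $w_0=0$ and $R=\|g\|/\lambda$. Each component gradient costs one product. Each run halves the distance bound, and $\|w^*\|\ge R/(1+\Lambda/\lambda)$. Hence $\lceil\log_2((1+\Lambda/\lambda)/\epsilon)\rceil$ runs suffice.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We may take $w_0=0$. It suffices to give a distribution over problems on which the algorithm succeeds with probability less than $2/3$. We use a chain of terms along random orthonormal directions, with flat regions that hide the later terms, in the manner of Woodworth and Srebro~\cite{ws}. Each term is placed in a random component. An additional convex function keeps the terms hidden from queries of large norm.

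\emph{Step 1: the instance.} Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,\infty)$ and $\psi'=1$ on $[1,\infty)$. Then $0\le\psi'\le1$, $\psi(t)\ge t-1$, and each derivative of $\psi$ of positive order is bounded. For an integer $k\ge8$, put
\[
R_0=k^{3/2},\qquad\eta=\frac1{8R_0},\qquad\omega(x)=\eta\,\psi(\|x\|-R_0).
\]
The function $\omega$ is nonnegative, convex and $C^\infty$. Since $\eta(R_0+1)<1/4$,
\begin{equation}\label{eq:wall}
\tfrac14+\omega(x)>\eta\|x\|\qquad\text{for all }x .
\end{equation}
Draw a uniformly random orthonormal system $v_1,\dots,v_k\in\R^d$. Independently, draw independent uniform indices $I_1,\dots,I_k\in\{1,\dots,n\}$. Let $t_0(x)=k$ and $t_j(x)=v_j^Tx$ for $j\ge1$. Define
\[
h_j(x)=t_{j-1}(x)-t_j(x)-\tfrac14-\omega(x),\qquad f_i(x)=k\,\omega(x)+\sum_{j:\,I_j=i}\psi(h_j(x)).
\]
We call $\psi(h_j)$ the $j$-th \emph{link}.

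The map $(o,t)\mapsto o+\psi(t-o)$ is jointly convex and nondecreasing in $o$. Hence $\omega+\psi(h_j)$ is convex. Each $f_i$ is a sum of such functions and copies of $\omega$, so it is convex.

We next bound the derivatives. Those of $\omega$ of orders $1$ to $4$ have norm $O(\eta)$, because $\omega$ vanishes on the unit ball. Since $k\eta\le1$, the map $h=(h_1,\dots,h_k)$ has a first derivative of norm $O(1)$, and derivatives of orders $2$ to $4$ of norm $O(k^{-1/2})$. The separable function $\Psi_i(h)=\sum_{j:I_j=i}\psi(h_j)$ has a gradient of norm at most $\sqrt k$. Its derivatives of orders $2$ to $4$ are diagonal tensors of norm $O(1)$. In the chain rule for a derivative of $\Psi_i\circ h$ of order $2$, $3$ or $4$, the gradient of $\Psi_i$ occurs only with the derivative of $h$ of that same order. Therefore the derivatives of $f_i$ of orders $2$ to $4$ are bounded by an absolute constant $C_0\ge1$.

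\emph{Step 2: the gap.} We have $F\ge0$. Moreover $F=0$ at the point $k\sum_jv_j$, whose norm is $R_0$. Suppose that $|t_k(x)|\le\eta\|x\|/2$. By Jensen's inequality and~\eqref{eq:wall},
\[
nF(x)\ge k\omega(x)+k\,\psi\Big(\frac1k\sum_{j=1}^kh_j(x)\Big)\ge k\omega(x)+k\,\psi\Big(1-\big(1+\tfrac1{2k}\big)\big(\tfrac14+\omega(x)\big)\Big).
\]
If $\omega(x)\le1/8$, the last argument of $\psi$ is at least $1/2$. With $c_1=\min\{1/8,\psi(1/2)\}$, we conclude that
\begin{equation}\label{eq:gap}
|t_k(x)|\le\eta\|x\|/2\quad\Longrightarrow\quad F(x)\ge c_1k/n .
\end{equation}

\emph{Step 3: a truncated oracle.} Consider an algorithm with at most $nk/16$ queries. We run it against an oracle that keeps a \emph{level} $j$, initially $0$. On a query $(i,x)$, the oracle first raises the level by one if $j<k$ and $i=I_{j+1}$. It then answers for the function obtained from $f_i$ by deleting all links above the current level.

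Condition on the random seed of the algorithm and on $I_1,\dots,I_k$. The event that the level equals $j$ just before a given query is determined by $v_1,\dots,v_j$. On that event, so is the query point $x$. Given these vectors, each $v_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. The standard bound for spherical caps gives
\[
\Pr\big(|v_l^Tx|>\eta\|x\|/2\big)\le2\exp\big(-(d-k)\eta^2/8\big).
\]
Treat the output as one more point, so that there are at most $nk$ points in all. Assume
\begin{equation}\label{eq:dim}
d\ge k+512k^3\ln(16nk^2).
\end{equation}
By a union bound, the following event $\mathcal H$ has probability at least $7/8$: every point $x$ chosen at a level $j$ satisfies $|t_l(x)|\le\eta\|x\|/2$ for all $l>j$.

On $\mathcal H$, the truncated oracle agrees with the true one. Indeed, consider a query $(i,x)$ chosen at level $j$. For $l\ge j+2$, inequality~\eqref{eq:wall} gives $h_l(x)<0$, so link $l$ vanishes in a neighborhood of $x$. Link $j+1$ belongs to $f_i$ only if $i=I_{j+1}$, and in that case the truncated oracle includes it. By induction, the two runs coincide on $\mathcal H$.

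\emph{Step 4: the level rises slowly.} For this step, extend the truncated run after the algorithm stops by querying the components cyclically. Condition on the seed, on all the $v_l$ and on $I_1,\dots,I_j$. The queries made at level $j$, up to and including the first one with $i=I_{j+1}$, are an initial segment of a sequence that does not depend on $I_{j+1}$. So level $j$ lasts more than $n/2$ queries with conditional probability at least $1/2$.

The number of such long levels therefore stochastically dominates a $\mathrm{Binomial}(k,1/2)$ variable. Reaching level $k$ within $nk/16$ queries requires this number to be at most $k/8$. By Hoeffding's inequality, that has probability at most $e^{-9k/32}<1/8$.

Thus, with probability at least $3/4$, the event $\mathcal H$ holds and the output $\hat x$ is chosen at a level below $k$. By~\eqref{eq:gap}, the true run then has $F(\hat x)\ge c_1k/n$.

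\emph{Step 5: scaling.} Replace $f_i$ by $\frac L{C_0}(R/R_0)^{p+1}f_i(R_0w/R)$. The new components have $L$-Lipschitz $p$-th derivatives and Hessians bounded by $LR^{p-1}$. The minimum value is $0$, attained at a point of norm $R$. With probability at least $3/4$, the output has value at least
\begin{equation}\label{eq:scaled}
\frac{c_1}{C_0}\cdot\frac{LR^{p+1}}{n\,k^{(3p+1)/2}} .
\end{equation}
Suppose that~\eqref{eq:scaled} exceeds $\epsilon$ for $k=8$, and take the largest $k$ for which it does. Then $k\le K$ and $K=O(k)$, so~\eqref{eq:dim} holds for a suitable $C$. We obtain $N>nk/16=\Omega(nK)$.

Otherwise $K=O(1)$, and it suffices to prove $N>n/8$. Draw a uniform index $I$ and an independent uniform sign $\sigma$. Let
\begin{equation}\label{eq:quad}
f_i(w)=\tfrac\Lambda2\|w\|^2-n\Lambda R\,\sigma\,\mathbf 1\{i=I\}\,e_1^Tw ,
\end{equation}
where $e_1$ is the first coordinate vector. Then $F(w)-F^*=\frac\Lambda2\|w-\sigma Re_1\|^2$. Since $\epsilon<\Lambda R^2/2$, no point is an $\epsilon$-solution for both signs. With at most $n/8$ queries, component $I$ is found with probability at most $1/8$. If it is not found, the output does not depend on $\sigma$. The success probability is therefore at most $5/8<2/3$. This proves~(a).

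\emph{Step 6: strong convexity.} Add $\frac\lambda2\|w\|^2$ to every scaled component, and call the new average $F_\lambda$. Its minimum is at most $\lambda R^2/2$. Since $F\ge0$, its minimizer has norm at most $R$. Any $\epsilon$-solution $w$ of $F_\lambda$ satisfies $F(w)\le F_\lambda(w)\le\lambda R^2$. The added term is known, so queries to the new components can be simulated by queries to the old ones. The first case of Step~5 therefore applies with $\lambda R^2$ in place of $\epsilon$. In the remaining case $K=O(1)$, use~\eqref{eq:quad} with $\lambda$ in place of $\Lambda$. This proves~(b).\qed

\end{document}
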